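# Optimal Gust-Rejection Exponents for Axisymmetric Aerial Vehicles in Gaussian Turbulence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pucci, Hamel, Morin and Samson showed that an axisymmetric vehicle can be controlled like a sphere when $c=C_D+C_L\cot\alpha$ is constant. We determine how far this condition can be relaxed when the vehicle must hold a constant velocity in stationary Gaussian turbulence. We assume that $c$ is positive and $C^1$, that the thrust is reversible and unconstrained, and that the angular speed is at most $\Omega$.

In von Kármán turbulence, on almost every sufficiently long flight, the least possible velocity error is $\Omega^{-\chi+o(1)}$ as $\Omega\to\infty$. Here $\chi=2$ if $c$ is constant, $\chi=4/3$ if $c$ is monotone but not constant, and $\chi=1$ otherwise. In Dryden turbulence the exponents are $3$, $3$ and $1$. The lower bounds allow full knowledge of the future wind, and a causal feedback that measures the wind attains them. For constant $c$ and von Kármán turbulence, we also show that the apparent force along the reference almost surely never vanishes. It nevertheless falls below a small level $\delta$ after a time of order $\log(1/\delta)$, with an explicit exponential limit law.

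## 1. Introduction

Many nonlinear flight controllers compute the orientation that balances the external forces and then turn the thrust axis towards it [2]. Lift complicates this computation, because the forces to be balanced depend on the orientation. Pucci, Hamel, Morin and Samson [1] removed the difficulty for axisymmetric vehicles whose drag and lift coefficients satisfy

$$c(\alpha):=C_D(\alpha)+C_L(\alpha)\cot\alpha=\text{constant}.\tag{1}$$

A change of thrust variable then turns the vehicle into a sphere. Their stability results rest on (1) and on a second hypothesis, that the apparent force on this sphere stays away from zero.

Both hypotheses have been examined since. For planar motion, Pucci [3] characterized the coefficients that admit such a change of variable. He also showed that stall can make the equilibrium orientation jump, which prevents exact tracking. Lu et al. [4] and Franchi and Gabellieri [5] invert the force balance for general coefficients in coordinated flight. Willebeek-LeMair and Woolsey [6] obtain practical tracking through free fall, and Borisevich [7] bounds the transient error at singularities of feedback linearization. These works leave two questions open: *does a vehicle that violates (1) lose accuracy under every controller?* and *how small is the risk that the apparent force comes near zero?*

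We answer both for the standard turbulence models of flight control [8]. A wind with Hölder exponent $H$ traces a set of dimension $\min(3,1/H)$ in velocity space. The air velocities at which the equilibrium orientation is singular form a point under (1), and a segment when $c$ is monotone but not constant. A von Kármán wind ($H=1/3$) is exactly at the threshold for missing points, and it hits segments. A Dryden wind ($H=1/2$) is exactly at the threshold for missing segments. As a result, (1) is necessary and sufficient for the best error exponent in the first model. In the second, it can be relaxed to monotonicity and no further.

Some probabilistic ingredients have precedents. Dalang, Mueller and Xiao [9] proved that a large class of Gaussian fields miss points in the critical dimension. Logarithmic hitting asymptotics for planar Brownian motion go back to Spitzer [10], and the first-entrance decomposition used below is classical for Markov processes. A von Kármán wind is not Markov, and we replace that property by a concentration estimate. We do not know of an earlier exact limit law in this case. The uniform roughness estimate in Lemma 1 is of the kind used by Hairer and Pillai [11].

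Section 2 describes the vehicle and the wind. Section 3 states the error exponents and the limit law, and Section 4 gives a feedback that attains the exponents. The proofs are collected in the appendix.

## 2. Notation and background

The inertial basis is $(\mathbf i_0,\mathbf j_0,\mathbf k_0)$, and gravity is $\mathbf g=g\mathbf k_0$. For a unit vector $\mathbf k$, the orthogonal projection onto $\mathbf k^\perp$ is written $P_{\mathbf k}$.

### 2.1 Equations of motion

Let $\mathbf v$ be the vehicle's velocity, $\mathbf v_w$ the wind, and $\mathbf v_a=\mathbf v-\mathbf v_w$. The thrust is $-T\mathbf k$, and $\alpha\in[0,\pi]$ is the angle between $-\mathbf k$ and $\mathbf v_a$. For coefficients that depend only on $\alpha$, the model of [1] reads

$$\dot{\mathbf v}=\mathbf g+\mathbf A(\mathbf v_a,\mathbf k)-u\mathbf k,\qquad \dot{\mathbf k}=\boldsymbol\omega\times\mathbf k,\tag{2}$$

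where

$$\mathbf A=-\mu\mathbf v_a,\qquad \mu(\mathbf v_a,\mathbf k)=\kappa\,c(\alpha)|\mathbf v_a|,\qquad u=\frac Tm+\kappa|\mathbf v_a|^2\frac{C_L(\alpha)}{\sin\alpha}.$$

Here $m$ is the mass and $\kappa=k_a/m>0$, with $k_a$ the aerodynamic constant of [1].

**Assumption 1.** The function $c$ extends to a positive $C^1$ function on $[0,\pi]$.

Positivity means that the normal force opposes the crossflow. The assumption makes $\mu$ and $\mathbf A$ locally Lipschitz.

Replacing $(\mathbf k,u)$ by $(-\mathbf k,-u)$ replaces $c(\alpha)$ by $c(\pi-\alpha)$. Whenever $c$ is monotone, we therefore take it to be nondecreasing.

### 2.2 Wind model

As in [8], the wind is filtered white noise and does not depend on the control.

**Assumption 2.** For a two-sided Brownian motion $B$ in $\mathbb R^3$ and some $H\in(0,1)$,

$$\mathbf v_w(t)=\bar{\mathbf v}_w+\int_{-\infty}^tG(t-s)\,dB(s),\qquad G(t)=t^{H-1/2}\Phi(t).$$

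The $3\times3$ matrix $\Phi$ is $C^1$ on $[0,\infty)$, $\Phi(0)$ is invertible, and $\Phi,\Phi'$ decay exponentially. The Fourier transform of $G$ is invertible at every real frequency, and its inverse grows at most polynomially.

Up to gains, the von Kármán components have transfer functions $(1+\theta s)^{-5/6}$ and $(1+\sqrt{8/3}\,\theta s)(1+\theta s)^{-11/6}$. The Dryden components have $(1+\theta s)^{-1}$ and $(1+\sqrt3\,\theta s)(1+\theta s)^{-2}$. These satisfy Assumption 2 with $H=1/3$ and $H=1/2$, respectively.

### 2.3 Control model

Fix a constant reference velocity $\mathbf v_r$, and put

$$\tilde{\mathbf v}=\mathbf v-\mathbf v_r,\qquad \mathbf X=\mathbf v_r-\mathbf v_w,$$

so that $\mathbf v_a=\mathbf X+\tilde{\mathbf v}$. Let $\bar{\mathbf X}$ and $S$ be the mean and covariance of $\mathbf X(t)$. By dominated convergence, the limit

$$\Sigma=\lim_{h\downarrow0}h^{-2H}\operatorname{Cov}\big(\mathbf X(h)-\mathbf X(0)\big)$$

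exists and is a positive multiple of $\Phi(0)\Phi(0)^\top$.

For each realization of the wind, define

$$E_\Omega(t_f)=\inf\ \max_{0\le t\le t_f}|\tilde{\mathbf v}(t)|.$$

The infimum is over all solutions of (2) with any initial state, any integrable real input $u$, and $|\boldsymbol\omega|\le\Omega$. The inputs may depend on the whole realization. A lower bound on $E_\Omega$ thus applies to every controller, with or without thrust limits.

## 3. Spherical equivalence and gust rejection

**Proposition 1.** *Under Assumptions 1 and 2, almost surely, for every sufficiently large $t_f$,*

$$E_\Omega(t_f)=\Omega^{-\chi+o(1)}\qquad(\Omega\to\infty),$$

*where $\chi$ is given by the following table.*

| | $H<\frac13$ | $\frac13\le H<\frac12$ | $H\ge\frac12$ |
|---|---|---|---|
| $c$ constant | $1+H$ | $\frac{1+H}{1-H}$ | $\frac{1+H}{1-H}$ |
| $c$ monotone, not constant | $1+H$ | $1+H$ | $\frac{1+H}{1-H}$ |
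| $c$ not monotone | $1$ | $1$ | $1$ |

The table calls for four remarks.

1. For $H=1/3$ the rows give $2$, $4/3$ and $1$. Within Assumption 1, the vehicles satisfying (1) are exactly those with the best exponent.
2. For $H=1/2$ the rows give $3$, $3$ and $1$. An example in the middle row is $C_L=0$, $C_D=c_0-c_1\cos\alpha$ with $0<c_1<c_0$. This vehicle has the exponent of a sphere in Dryden turbulence and a worse one in von Kármán turbulence.
3. The bisymmetric bodies of [1] satisfy $c(\pi-\alpha)=c(\alpha)$, so none lies in the middle row. For them, any departure from (1) lowers the exponent to $1$.
4. Where $\chi\le1+H$, the flight must last until the wind has produced a particular gust. This waiting time is random, and it can be very long when the turbulence is weak.

We turn to the second hypothesis of [1]. Under (1), the apparent force along the reference is

$$\bar{\mathbf F}_p=m\big(\mathbf g-\kappa c|\mathbf X|\mathbf X\big).$$

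It vanishes only at $\mathbf X=\mathbf z:=\sqrt{g/(\kappa c)}\,\mathbf k_0$. Assumption A2 of [1, Proposition 4] asks for a positive lower bound on its norm. Let $\tau_\delta$ be the first time $t\ge0$ at which $|\bar{\mathbf F}_p|\le\delta mg$.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold, $c$ is constant, and $H=1/3$. Put*

$$\lambda=\frac13\sqrt{\frac{\det\Sigma}{\det S}}\,\exp\Big(-\tfrac12(\mathbf z-\bar{\mathbf X})^\top S^{-1}(\mathbf z-\bar{\mathbf X})\Big).$$

*As $\delta\to0$, the ratio $\tau_\delta/\log(1/\delta)$ converges in law to an exponential variable of rate $\lambda$. Moreover, for each fixed $t_f>0$,*

$$\mathbb P(\tau_\delta\le t_f)\sim\frac{\lambda t_f}{\log(1/\delta)}.$$

*In particular, almost surely $\bar{\mathbf F}_p$ never vanishes.*

The equilibrium direction of [1] is therefore defined at all times, but its margin is exponentially small in the flight duration. For every $a>0$,

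$$\mathbb P\Big(\min_{[0,t_f]}|\bar{\mathbf F}_p|>mg\,e^{-at_f}\Big)\longrightarrow e^{-\lambda/a}\qquad(t_f\to\infty).$$

As an example, take isotropic von Kármán turbulence of intensity $\sigma$ and scale $L$, crossed at mean airspeed $V$. Then $\theta=1.339L/V$, $S=\sigma^2I$, and

$$\Sigma=2\sigma^2\frac{\Gamma(2/3)}{\Gamma(4/3)}(2\theta)^{-2/3}\operatorname{diag}\big(1,\tfrac43,\tfrac43\big),\qquad \lambda\approx0.88\,\frac VL\,e^{-|\mathbf z-\bar{\mathbf X}|^2/2\sigma^2}.$$

## 4. Control design

### 4.1 Equilibrium directions

For an air velocity $\mathbf X$, put $q=\kappa|\mathbf X|^2$ and $\mathbf e=-\mathbf X/|\mathbf X|$, with $\mathbf e$ an arbitrary unit vector if $\mathbf X=0$. Then $\mathbf A(\mathbf X,\mathbf k)=q\,c(\alpha)\mathbf e$. Call $\mathbf k$ a *positive equilibrium* for $(\mathbf X,\mathbf b)$ if

$$\mathbf b+\mathbf A(\mathbf X,\mathbf k)=u\mathbf k\quad\text{for some }u\ge0.$$

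One always exists. Write $\mathbf b=b_1\mathbf e+b_2\mathbf n$, with $b_2\ge0$ and $\mathbf n\perp\mathbf e$ a unit vector. Take $\mathbf k=\cos\alpha\,\mathbf e+\sin\alpha\,\mathbf n$, where $\alpha\in(0,\pi)$ solves

$$b_2\cot\alpha-q\,c(\alpha)=b_1.\tag{3}$$

If (3) has no solution, then $b_2=0$ and $b_1+qc$ has constant sign on $(0,\pi)$. Take $\alpha=0$ if this sign is positive, and $\alpha=\pi$ otherwise.

### 4.2 Velocity control

Fix a sampling period $h$. At time $t_j=jh$, measure $\mathbf X_j=\mathbf X(t_j)$ and set

$$\boldsymbol\xi_j=-\tilde{\mathbf v}(t_j)/h,\qquad \mathbf b_j=\mathbf g-\boldsymbol\xi_j.$$

Let $\mathbf k^j$ be a positive equilibrium for $(\mathbf X_j,\mathbf b_j)$. On $[t_j,t_{j+1})$, turn from $\mathbf k^{j-1}$ to $\mathbf k^j$ at speed $\Omega$, then hold the orientation. Throughout, use the thrust law of [1], namely $u=\mathbf k\cdot(\mathbf b_j+\mathbf A(\mathbf v_a,\mathbf k))$. This gives

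$$\dot{\tilde{\mathbf v}}=\boldsymbol\xi_j+P_{\mathbf k}\big(\mathbf b_j+\mathbf A(\mathbf v_a,\mathbf k)\big).\tag{4}$$

The period and the turning path depend on the entry of the table and on a small parameter $\eta>0$.

- If $\chi=\frac{1+H}{1-H}$, take $h=\Omega^{-1/(1-H+3\eta)}$ and turn along a shortest arc.
- If $\chi=1+H$, take $h=\Omega^{-1+\eta}$. First rotate about $\mathbf e$, the shorter way, to the meridian of $\mathbf k^j$. Then follow that meridian.
- If $\chi=1$, take $h=\Omega^{-1+\eta}$ and turn along a shortest arc.

**Proposition 3.** *Let Assumptions 1 and 2 hold, with $\mathbf v(0)=\mathbf v_r$ and $\mathbf k(0)=\mathbf k^0$. Almost surely, for every $t_f$ and all sufficiently large $\Omega$, each turn begun in $[0,t_f]$ ends within its sampling period, and*

$$\max_{[0,t_f]}|\tilde{\mathbf v}|\le\Omega^{-\chi+O(\eta)}.$$

*The constant in $O(\eta)$ depends only on $H$.*

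## 5. Conclusion and perspectives

Under Assumption 1, spherical equivalence characterizes the axisymmetric vehicles with the best gust-rejection exponent in von Kármán turbulence. Monotonicity of $C_D+C_L\cot\alpha$ plays the same role in Dryden turbulence.

These are asymptotic statements about the standard models, whose power-law spectra extend to all frequencies. Viscosity and the size of the vehicle smooth a real wind, and we have not quantified the resulting crossover. Our lower bounds remain valid under thrust limits and imperfect sensing. The matching feedback uses reversible thrust and exact wind measurements, and the optimal exponents without these remain to be found.

## Appendix

The letter $C$ denotes constants independent of $\delta$, $h$ and $\Omega$. In pathwise arguments they may depend on the realization and on $t_f$. We use three standard facts about Gaussian processes (see, e.g., [12]).

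- **Kolmogorov's criterion.** A centered Gaussian field on a box, with increment variances at most $K^2|s-s'|^{2H}$, is Hölder of every order below $H$. Each $L^p$ norm ($p<\infty$) of its Hölder constant is $O(K)$.
- **Cameron–Martin theorem.** Replacing $dB$ by $dB+\psi\,dt$, with $\psi\in L^2$ deterministic, preserves null events.
- **Concentration.** If every such shift changes a functional $J$ by at most $K\|\psi\|_2$, then $\mathbb P(|J-\mathbb EJ|>s)\le2e^{-s^2/2K^2}$.

### Proof of Proposition 2

We prove a statement that also covers the horizontal wind. Let $d\in\{2,3\}$ and $H=1/d$. Let $Y$ be $\mathbf X-\bar{\mathbf X}$ if $d=3$, and its horizontal projection if $d=2$. In this proof, $G$, $S$ and $\Sigma$ refer to $Y$.

Fix $z\in\mathbb R^d$, and let $p$ be the density of $Y(0)$ at $z$. Put

$$\beta=\big((2\pi)^d\det\Sigma\big)^{-1/2},\qquad \ell=\log(1/\delta),\qquad \tau=\inf\{t\ge0:|Y(t)-z|\le\delta\}.$$

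We show that both limits hold for $\tau$, with $\lambda=p/(\beta d)$. This suffices. Indeed, $\mathbf X\mapsto|\mathbf X|\mathbf X$ is a homeomorphism with invertible derivative at $\mathbf z$. Hence $\{|\bar{\mathbf F}_p|\le\delta mg\}$ lies between the balls of radii $\delta/C$ and $C\delta$ about $\mathbf z$, for small $\delta$.

**Step 1: prediction.** Since $H\le1/2$, there is $a_0>0$ such that

$$|G(s)|\le Ce^{-a_0s}s^{H-1/2},\qquad |G(s+r)-G(s)|\le Ce^{-a_0s}s^{H-1/2}\min(1,r/s).\tag{5}$$

Define $\hat Y(t,r)=\int_{-\infty}^tG(t+r-s)\,dB(s)$, so that $\hat Y(t,0)=Y(t)$. By (5), $\mathbb E|\hat Y(t,r)|^2\le Ce^{-a_0r}$ and

$$\mathbb E|\hat Y(t,r)-\hat Y(t',r')|^2\le Ce^{-a_0\min(r,r')}\big(|t-t'|+|r-r'|\big)^{2H}.\tag{6}$$

We take the continuous version of $\hat Y$.

The difference $Y(t+r)-\hat Y(t,r)$ is independent of the noise up to time $t$. It has a centered Gaussian density $\gamma_r$ with covariance $\int_0^rGG^\top$, which is comparable to $r^{2H}I$ for $r\le1$. As $Hd=1$,

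$$\gamma_r\le C/r,\qquad |\nabla\gamma_r|\le Cr^{-1-H}\qquad(r\le1).\tag{7}$$

For $r\ge1$ the densities are uniformly bounded, and they converge uniformly to the density of $Y(0)$ as $r\to\infty$.

Let $f$ be the uniform probability density on the ball of radius $\delta$ about $z$, and let $(\mathcal F_t)$ be the filtration of the noise. On $\{\tau<\infty\}$, the strong Markov property of $B$ gives

$$\Pi(r):=\mathbb E\big[f(Y(\tau+r))\mid\mathcal F_\tau\big]=\int\gamma_r\big(\hat Y(\tau,r)-y\big)f(y)\,dy.$$

In particular,

$$\Pi(r)\le C\min(\delta^{-d},1+1/r),\qquad \int_0^1\Pi\le C\ell.\tag{8}$$

**Step 2: concentration at a fixed time.** Put

$$J(t)=\int_{\delta^d}^1\gamma_r\big(\hat Y(t,r)-Y(t)\big)\,dr.$$

The mean of the integrand is the density of $Y(t+r)-Y(t)$ at zero, which is $(\beta+o(1))/r$ as $r\to0$. Thus $\mathbb EJ(t)=(\beta d+o(1))\ell$.

By (5) and (7), a shift $\psi$ changes $J(t)$ by at most $\int_0^\infty K(s)|\psi(t-s)|\,ds$, where

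$$K(s)=C\int_{\delta^d}^1r^{-1-H}|G(s+r)-G(s)|\,dr\le Ce^{-a_0s}s^{H-1/2}\max(s,\delta^d)^{-H}.$$

Hence $\|K\|_2^2\le C\ell$.

The conditional law given $Y(t)=y$ is obtained by applying the shift $\psi(s)=G(t-s)^\top S^{-1}(y-Y(t))$, for $s<t$. This changes $J(t)$ by at most $C\sqrt\ell\,|y-Y(t)|$. Combine concentration with the Gaussian tail of $Y(t)$. For every $\epsilon>0$ there is then $\rho>0$ such that, for small $\delta$,

$$\mathbb P\big(|J(t)-\beta d\ell|>\epsilon\ell\ \big|\ Y(t)=y\big)\le C\delta^\rho\qquad(|y-z|\le1).\tag{9}$$

**Step 3: passage to the hitting time.** Take $0<\eta<\min(1/2,\rho/2d)$, and consider the grid of step $\delta^d$ in $[0,\ell^2]$. Write $[t]$ for the last grid point not exceeding $t$. By (6) and Kolmogorov's criterion, outside an event of probability $O(\delta)$,

$$|\hat Y(t,r)-\hat Y([t],r)|\le\delta^{1-\eta}\qquad(0\le t\le\ell^2,\ 0\le r\le1).$$

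By (9), the probability that some grid point $t$ satisfies both $|Y(t)-z|\le2\delta^{1-\eta}$ and $|J(t)-\beta d\ell|>\epsilon\ell$ is at most

$$C\ell^2\,\delta^{-d}\,\delta^{d(1-\eta)}\,\delta^\rho=o(1/\ell).$$

Exclude these two events, and suppose that $\tau\le\ell^2$. Then $|Y([\tau])-z|\le2\delta^{1-\eta}$, so $|J([\tau])-\beta d\ell|\le\epsilon\ell$. For $y$ in the support of $f$, the vectors $\hat Y(\tau,r)-y$ and $\hat Y([\tau],r)-Y([\tau])$ differ by at most $4\delta^{1-\eta}$. By (7) and (8),

$$\Big|\int_0^1\Pi-J([\tau])\Big|\le C+C\int_{\delta^d}^1\min\big(r^{-1},\delta^{1-\eta}r^{-1-H}\big)\,dr\le C(1+\eta\ell),$$

with $C$ independent of $\eta$. Since $\eta$ can be taken arbitrarily small, for every $\epsilon>0$,

$$\mathbb P\Big(\tau\le\ell^2,\ \Big|\int_0^1\Pi-\beta d\ell\Big|>\epsilon\ell\Big)=o(1/\ell).\tag{10}$$

**Step 4: first entrance.** Since $f(Y(t))=0$ for $0\le t<\tau$, stationarity gives, for $s>0$,

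$$\frac{\mathbb Ef(Y(0))}{s}=\mathbb E\Big[e^{-s\tau/\ell}\cdot\frac1\ell\int_0^\infty e^{-sr/\ell}\,\Pi(r)\,dr\Big].$$

The left side tends to $p/s$. The second factor on the right is bounded, by (8), so the event $\tau>\ell^2$ contributes $o(1)$. On its complement, split the integral into three ranges.

- The range $r\le1$ contributes $\beta d+o(1)$ in probability, by (10).
- The range $1\le r\le\sqrt\ell$ contributes $o(1)$, by (8).
- The range $r\ge\sqrt\ell$ contributes $p/s+o(1)$ in probability. Indeed, Kolmogorov's criterion on unit squares and (6) show that $\sup\{|\hat Y(t,r)|:0\le t\le\ell^2,\ r\ge\sqrt\ell\}$ tends to zero in mean. So $\Pi\to p$ in probability, uniformly on this range.

Hence $\mathbb Ee^{-s\tau/\ell}\to p/(p+s\beta d)=\lambda/(\lambda+s)$, which proves the exponential law.

Finally, for fixed $t'>t_f$, the same decomposition gives

$$t_f\,\mathbb Ef(Y(0))\le\mathbb E\Big[1_{\tau\le t_f}\int_0^{t_f}\Pi\Big],\qquad \mathbb E\Big[1_{\tau\le t_f}\int_0^{t'-t_f}\Pi\Big]\le t'\,\mathbb Ef(Y(0)).$$

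Both integrals differ from $\int_0^1\Pi$ by $O(1)$. By (8) and (10), every limit point of $\ell\,\mathbb P(\tau\le t_f)$ lies in $[\lambda t_f,\lambda t']$. Let $t'\downarrow t_f$. ∎

### Properties of wind paths

From now on $H\in(0,1)$ is arbitrary.

**Lemma 1.** *Almost surely, for every $t_f$ and small $\eta>0$, all intervals $I\subset[0,t_f]$ of sufficiently small length $h$ satisfy*

$$h^{H+\eta}\le\operatorname{osc}_I(\boldsymbol\nu\cdot\mathbf X)\le h^{H-\eta}\quad\text{for all unit vectors }\boldsymbol\nu.$$

*Proof.* The upper bound follows from Kolmogorov's criterion. For the lower bound, fix $\boldsymbol\nu$ and divide $I$ into $N$ equal parts. Given the past, each increment of $\boldsymbol\nu\cdot\mathbf X$ has variance at least $h^{2H}/C_N$. So the oscillation is at most $2h^{H+\eta/2}$ with probability $O(h^{N\eta/2})$.

Take $N\eta>6$. Apply Borel–Cantelli over the $O(h^{-3})$ pairs formed by a dyadic interval of length $h$ and a point of an $h$-net of the sphere. Moving $\boldsymbol\nu$ by $h$ changes the oscillation by at most $h^{1+H-\eta}$. Since every short interval contains a dyadic one of at least a quarter of its length, the claim follows. ∎

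**Lemma 2.** *Let $Y$ be $\mathbf X$ ($d=3$) or its horizontal projection ($d=2$), and let $z\in\mathbb R^d$. If $Hd\ge1$, then almost surely $Y$ never hits $z$. If $Hd<1$, then almost surely it hits $z$ at some positive time.*

*Proof.* The case $Hd=1$ was established in the proof of Proposition 2.

Let $Hd>1$. By Lemma 1, a hit in $[0,t_f]$ forces $|Y-z|\le h^{H-\eta}$ at some point of the grid of step $h$, for all small $h$. The latter event has probability $O(h^{d(H-\eta)-1})$, which tends to zero for small $\eta$.

Let $Hd<1$, and take $f$ as above. The mean of $\int_0^1f(Y)\,dt$ has a positive limit as $\delta\to0$. Its second moment is bounded, because the conditional densities at lag $r$ are at most $Cr^{-Hd}$. By Cauchy–Schwarz, the probability of entering the ball during $[0,1]$ is bounded below uniformly in $\delta$. By continuity, $z$ is hit with positive probability. Ergodicity of white noise under time shifts finishes the proof. ∎

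**Lemma 3.** *Let $\boldsymbol\zeta:[0,1]\to\mathbb R^3$ be continuous and $\eta>0$. Almost surely there are times $0<s_1<s_2$ such that*

$$|\mathbf X(s_1+s(s_2-s_1))-\boldsymbol\zeta(s)|<\eta\qquad(0\le s\le1).$$

*If $H<1/2$ and $\boldsymbol\zeta(1)$ is vertical, one can also require that $\mathbf X$ then stays within $\eta$ of $\boldsymbol\zeta(1)$ until a time at which it is exactly vertical.*

*Proof.* By continuity and countability, there are deterministic times $s_1<s_2<s_3$ and a point $\mathbf a$ such that, with positive probability, $|\mathbf X-\mathbf a|<\eta/2$ on $[s_1,s_3]$. If $H<1/2$, Lemma 2 lets us take $\mathbf a$ vertical and also require $\mathbf X$ to be vertical at some time in $[s_2,s_3]$.

Choose a smooth, compactly supported $\boldsymbol\varphi$ such that $\mathbf a+\boldsymbol\varphi$ follows $\boldsymbol\zeta$ within $\eta/2$ on $[s_1,s_2]$ and equals $\boldsymbol\zeta(1)$ on $[s_2,s_3]$. Then $\mathbf X+\boldsymbol\varphi$ has the required behavior with positive probability. By Assumption 2, $\boldsymbol\varphi=G*\psi$ for some $\psi\in L^2$. The Cameron–Martin theorem gives positive probability for $\mathbf X$ itself, and ergodicity concludes. ∎

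### Proof of Proposition 3

Define the residual $R(\mathbf X,\mathbf b,\mathbf k)=|P_{\mathbf k}(\mathbf b+\mathbf A(\mathbf X,\mathbf k))|$. Put $M=1$ if $\chi=1$, and $M=h^{H-2\eta}$ otherwise. By Lemma 1, $\mathbf X$ varies by $o(M)$ during a sampling period.

**Claim.** *If $|\boldsymbol\xi_{j-1}|,|\boldsymbol\xi_j|\le M$, then the $j$-th turn takes time $o(h)$, and $R(\mathbf X_j,\mathbf b_j,\mathbf k)\le CM$ along it, uniformly in $j$.*

*Case $\chi=1$.* The turn takes time at most $\pi/\Omega=o(h)$, and $R$ is bounded.

*Case $\chi=(1+H)/(1-H)$.* If $c$ is constant, Lemma 2 shows that $\mathbf X$ avoids $\mathbf z$. Near the compact set $\mathbf X([0,t_f])\times\{\mathbf g\}$, the positive equilibrium is then $(\mathbf b+\mathbf A)/|\mathbf b+\mathbf A|$.

If $c$ is not constant, then it is nondecreasing and $H\ge1/2$. Lemma 2 shows that $\mathbf X$ avoids the vertical axis. Near the same compact set, $b_2>0$, and the left side of (3) has negative derivative in $\alpha$.

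In both situations the positive equilibrium is unique and locally Lipschitz. Hence $|\mathbf k^j-\mathbf k^{j-1}|\le CM$. The residual along the arc is at most $CM$, and the turn takes time at most $CM/\Omega=Ch^{1+\eta}$.

*Case $\chi=1+H$.* The turn takes time at most $2\pi/\Omega=o(h)$. Write $\mathbf b=\mathbf b_j$. The direction $\mathbf k^{j-1}$ is a positive equilibrium for $(\mathbf X_j,\mathbf b')$, where

$$\mathbf b'=\mathbf b_{j-1}+\mathbf A(\mathbf X_{j-1},\mathbf k^{j-1})-\mathbf A(\mathbf X_j,\mathbf k^{j-1}),\qquad D:=|\mathbf b-\mathbf b'|\le CM.$$

With $\mathbf e$ and $q$ taken at $\mathbf X_j$, we have

$$\mathbf k^j=\cos\alpha\,\mathbf e+\sin\alpha\,\mathbf n,\qquad \mathbf b=b_1\mathbf e+b_2\mathbf n,$$

where $b_1=u\cos\alpha-qc(\alpha)$, $b_2=u\sin\alpha$ and $u\ge0$. Primes denote the same quantities for $\mathbf k^{j-1}$ and $\mathbf b'$.

During the rotation about $\mathbf e$, the orientation is an exact equilibrium for $b_1'\mathbf e+b_2'\tilde{\mathbf n}$, with $\tilde{\mathbf n}$ turning from $\mathbf n'$ to $\mathbf n$. The distance from this vector to $\mathbf b$ does not increase. So $R\le D$.

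At angle $a$ on the meridian, $R=|N(a)|$, where

$$N(a)=b_2\cos a-(b_1+qc(a))\sin a=u\sin(\alpha-a)+q\big(c(\alpha)-c(a)\big)\sin a.$$

Since $c$ is nondecreasing, $(\alpha-a)N(a)\ge0$. Likewise $(\alpha'-a)\tilde N(a)\ge0$, where $\tilde N$ is formed with $b_1',b_2'$. Between $\alpha$ and $\alpha'$ we therefore have $N\tilde N\le0$, and

$$|N|\le|N-\tilde N|\le|b_1-b_1'|+|b_2-b_2'|\le2D.$$

This proves the claim.

We now argue by induction on $j$. Initially $\boldsymbol\xi_0=0$ and no turn is needed. Suppose that $|\boldsymbol\xi_i|\le M$ for all $i\le j$. While $|\tilde{\mathbf v}|\le3Mh$, equation (4) gives

$$|\dot{\tilde{\mathbf v}}-\boldsymbol\xi_j|\le R(\mathbf X_j,\mathbf b_j,\mathbf k)+C(h^{H-\eta}+Mh).$$

The residual vanishes after the turn, so the right side has integral $o(Mh)$ over the period. The vector $\tilde{\mathbf v}(t_j)+(t-t_j)\boldsymbol\xi_j$ has norm at most $Mh$ and vanishes at $t_{j+1}$. For large $\Omega$, it follows that $|\tilde{\mathbf v}|\le2Mh$ throughout the period and $|\boldsymbol\xi_{j+1}|\le M$.

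In each of the three cases, $2Mh\le\Omega^{-\chi+O(\eta)}$ for large $\Omega$. ∎

### Proof of Proposition 1

Proposition 3 gives the upper bounds. For the lower bounds, consider a solution of (2) with $\varepsilon=\max_{[0,t_f]}|\tilde{\mathbf v}|\le1$ and $\Omega\ge1$. Put $\mathbf W(t)=\mathbf g+\mathbf A(\mathbf X(t),\mathbf k(t))$.

Let $\boldsymbol\nu(t)\perp\mathbf k(t)$ be $2\Omega$-Lipschitz, with $|\boldsymbol\nu|\le1$. The thrust drops out of $\boldsymbol\nu\cdot\dot{\tilde{\mathbf v}}$, which equals $\boldsymbol\nu\cdot\mathbf W+O(\varepsilon)$. Integration by parts gives

$$\Big|\int_I\boldsymbol\nu\cdot\mathbf W\,dt\Big|\le C\varepsilon\qquad\text{whenever }|I|\le1/\Omega.\tag{11}$$

**Step 1: a consequence of roughness.** Suppose that, on an interval of length $h\le1/\Omega$,

$$\boldsymbol\nu\cdot\mathbf W=w_0+\mathbf p\cdot\mathbf X+O(h^{H+2\eta}),\tag{12}$$

with $w_0,\mathbf p$ constant in time and $|\mathbf p|\ge1/C$. By Lemma 1, $|w_0+\mathbf p\cdot\mathbf X|\ge|\mathbf p|h^{H+\eta}/2$ at some point. On a subinterval of length $h^{(H+2\eta)/(H-\eta)}$ containing this point, $\mathbf p\cdot\mathbf X$ varies by at most $|\mathbf p|h^{H+2\eta}$. Applying (11) on this subinterval yields, for small $h$,

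$$\varepsilon\ge h^{1+H+O(\eta)}.\tag{13}$$

**Step 2: three local bounds.** Fix $t_0<t_f$ with $\mathbf X(t_0)\ne0$. Work on $[t_0,t_0+h]$, where $h=\Omega^{-a}$ and $a>1$. There, $\mu(t):=\mu(\mathbf X(t),\mathbf k(t))$ satisfies

$$\mu(t_0)\ge1/C,\qquad \mu(t)-\mu(t_0)=O(\Omega h+h^{H-\eta}).$$

*(i) Any vehicle.* Choose a unit vector $\boldsymbol\nu_0$ orthogonal to $\mathbf k(t_0)$ and $\mathbf X(t_0)$, and set $\boldsymbol\nu=P_{\mathbf k}\boldsymbol\nu_0$. Then $|\boldsymbol\nu-\boldsymbol\nu_0|\le\Omega h$ and $|\boldsymbol\nu_0\cdot\mathbf X|\le h^{H-\eta}$. Hence

$$\boldsymbol\nu\cdot\mathbf W=\boldsymbol\nu_0\cdot\mathbf g-\mu(t_0)\,\boldsymbol\nu_0\cdot\mathbf X+O(\Omega h|\mathbf W|)+O\big((\Omega h+h^{H-\eta})h^{H-\eta}\big).\tag{14}$$

If $a>1/(1-H)$, then $\Omega h=h^{1-1/a}$ with $1-1/a>H$, so (12) holds for small $\eta$. Take $t_0=0$, which is allowed almost surely. Letting $\eta\downarrow0$ and $a\downarrow1/(1-H)$ in (13) gives

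$$E_\Omega(t_f)\ge\Omega^{-(1+H)/(1-H)-o(1)}.$$

*(ii) Constant $c$, with $\mathbf X(t_0)=\mathbf z$.* Now $|\mathbf W|=O(h^{H-\eta})$ in (14). So (12) holds for every $a>1$ and small $\eta$, and $\varepsilon\ge\Omega^{-1-H-o(1)}$. By Lemma 2, such a time $t_0$ exists almost surely when $H<1/3$. This completes the first row of the table.

*(iii) Vertical $\mathbf X(t_0)$, with $|\mathbf k_0\times\mathbf k(t_0)|\ge1/C$.* Take $\boldsymbol\nu=\mathbf k_0\times\mathbf k$. This vector is horizontal, and the horizontal part of $\mathbf X$ is $O(h^{H-\eta})$. Hence

$$\boldsymbol\nu\cdot\mathbf W=-\mu(t_0)\,\boldsymbol\nu(t_0)\cdot\mathbf X+O\big((\Omega h+h^{H-\eta})h^{H-\eta}\big).$$

Again (12) holds for every $a>1$ and small $\eta$, and $\varepsilon\ge\Omega^{-1-H-o(1)}$.

**Step 3: accurate solutions stay near equilibrium.** If either remaining lower bound fails, there is a sequence of solutions violating it with $\Omega\to\infty$ and $\Omega\varepsilon\to0$. Fix such a sequence.

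At any time $t_0$, choose a unit $\boldsymbol\nu_0\perp\mathbf k(t_0)$ with $\boldsymbol\nu_0\cdot\mathbf W(t_0)=|P_{\mathbf k}\mathbf W|(t_0)$. Apply (11) to $P_{\mathbf k}\boldsymbol\nu_0$ on an interval $I\ni t_0$ of length $\vartheta/\Omega$, where $0<\vartheta\le1$. This gives

$$|P_{\mathbf k}\mathbf W|(t_0)\le C\big(\Omega\varepsilon/\vartheta+\vartheta+\operatorname{osc}_I\mathbf X\big).$$

Since $\vartheta$ is arbitrary,

$$\max_{[0,t_f]}|P_{\mathbf k}\mathbf W|\to0.\tag{15}$$

**Step 4: a gust that tests monotonicity.** For $\mathbf X\ne0$, write $\mathbf g=q(x\mathbf e+y\mathbf n)$, with $y\ge0$ and $\mathbf n\perp\mathbf e$ a unit vector. Then

$$\mathbf W=q\big((x+c(\alpha))\mathbf e+y\mathbf n\big).$$

The pair $(x,y)$ depends continuously on $\mathbf X$. Every nonzero pair with $y\ge0$ is realized continuously by

$$\mathbf X=\sqrt{g/\kappa}\,(x^2+y^2)^{-3/4}(y\mathbf i_0-x\mathbf k_0).$$

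Put $x_-=-2\max c$ and $x_+=-\frac12\min c$, and fix a small $y_0>0$ depending only on $c$. By Lemma 3, almost surely $(x,y)$ at some stage follows the segment from $(x_-,y_0)$ to $(x_+,y_0)$, within distance $y_0/2$. Take $t_f$ beyond this gust.

While $y\ge y_0/2$, the vector $\mathbf W$ stays away from zero. By (15) and continuity, $\mathbf k=\varsigma\mathbf W/|\mathbf W|+o(1)$, with a sign $\varsigma=\pm1$ that is constant in time. Therefore

$$\varsigma\,y\cot\alpha=x+c(\alpha)+o(1).\tag{16}$$

Suppose that $c(\alpha_1)>c(\alpha_2)$ for some $0<\alpha_1<\alpha_2<\pi$, and that $\varsigma=+1$. For small $y_0$, equation (16) gives $\alpha>\alpha_2$ at the start of the gust and $\alpha<\alpha_1$ at its end. So $\alpha$ equals $\alpha_2$ at some time and $\alpha_1$ at a later one. By (16), between these times $x$ decreases by

$$c(\alpha_1)-c(\alpha_2)+O(y_0)+o(1).$$

But $x$ never decreases by more than $y_0$ during the gust. This is a contradiction for small $y_0$.

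Thus $\varsigma=+1$ is excluded unless $c$ is nondecreasing. For $\varsigma=-1$, the angle travels from near $0$ to near $\pi$, and the same argument excludes this sign unless $c$ is nonincreasing.

If $c$ is not monotone, both signs are excluded, so $\liminf_{\Omega\to\infty}\Omega E_\Omega(t_f)>0$. This completes the third row.

**Step 5: monotone, nonconstant $c$ with $H<1/2$.** Put $x_*=-\frac12(c(0)+c(\pi))$. Choose $0<\alpha_1<\pi/2<\alpha_2<\pi$ such that

$$c(\alpha_1)<-x_*<c(\alpha_2).$$

Apply the second part of Lemma 3, with tolerance $y_0/2$ in $(x,y)$, to the polygonal path

$$(x_-,y_0)\to(x_+,y_0)\to(x_*,y_0)\to(x_*,0).$$

The resulting gust ends at a time $t_0$ when $\mathbf X$ is vertical and nonzero. Take $t_f>t_0$.

Since $c$ is nondecreasing and not constant, Step 4 forces $\varsigma=+1$ on the first side. This sign persists along the second side. At the end of the second side, the two sides of (16) would have opposite signs if $\alpha\le\alpha_1$ or $\alpha\ge\alpha_2$. Hence $\alpha_1<\alpha<\alpha_2$ at that time.

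From then until $t_0$, we have $|x-x_*|\le y_0/2$ and $y\le3y_0/2$. If $\alpha$ reached either $\alpha_i$, then for small $y_0$,

$$|P_{\mathbf k}\mathbf W|\ge q\big(|x+c(\alpha_i)|\sin\alpha_i-y\big)\ge1/C,$$

contradicting (15). So $\alpha(t_0)\in(\alpha_1,\alpha_2)$, and $|\mathbf k_0\times\mathbf k(t_0)|=\sin\alpha(t_0)$ is bounded below.

Bound (iii) now gives $\varepsilon\ge\Omega^{-1-H-o(1)}$, contrary to the choice of the sequence. Together with bound (i) for $H\ge1/2$, this completes the second row. ∎

## References

[1] D. Pucci, T. Hamel, P. Morin, C. Samson. Nonlinear feedback control of axisymmetric aerial vehicles. arXiv:1403.5290, 2014.

[2] M.-D. Hua, T. Hamel, P. Morin, C. Samson. A control approach for thrust-propelled underactuated vehicles and its application to VTOL drones. *IEEE Trans. Automat. Control* 54, 2009.

[3] D. Pucci. Analysis and control of aircraft longitudinal dynamics with large flight envelopes. arXiv:1608.02505, 2016.

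[4] G. Lu, Y. Cai, N. Chen, F. Kong, Y. Ren, F. Zhang. Trajectory generation and tracking control for aggressive tail-sitter flights. arXiv:2212.11552, 2022.

[5] A. Franchi, C. Gabellieri. Geometric inverse flight dynamics on SO(3) and application to tethered fixed-wing aircraft. arXiv:2602.17166, 2026.

[6] I. Willebeek-LeMair, C. Woolsey. Practical complete tracking through gimbaled unidirectional actuation with application to multirotor UAVs. arXiv:2610.31962, 2026.

[7] A. Borisevich. Tracking through decoupling singularities: a singularity-robust homotopy-continuation extension of feedback linearization. arXiv:2607.10436, 2026.

[8] *Flying Qualities of Piloted Airplanes.* Military Specification MIL-F-8785C, 1980.

[9] R. C. Dalang, C. Mueller, Y. Xiao. Polarity of points for Gaussian random fields. *Ann. Probab.* 45, 2017.

[10] F. Spitzer. Some theorems concerning 2-dimensional Brownian motion. *Trans. Amer. Math. Soc.* 87, 1958.

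[11] M. Hairer, N. S. Pillai. Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. *Ann. Probab.* 41, 2013.

[12] V. I. Bogachev. *Gaussian Measures.* American Mathematical Society, 1998.
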